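# A Multiplicative Barrier Function Method That Terminates Finitely on Linear Programs with Known Optimum Value and Bounded Optimal Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iri and Imai solve a linear program by applying Newton's method with exact line search to a convex multiplicative barrier function, and obtain quadratic convergence. We keep their iteration and their standing assumptions (an interior starting point, a known optimum value, a bounded optimal set), but use a function that ignores distant constraints altogether. If the optimum solution is unique, the iteration then reaches it *exactly* in $O(n\log^2m\,\log\chi)$ steps, however many constraints are active there. Here $n$ is the number of variables, $m$ the number of constraints, and $\chi$ a condition number. With several optimum solutions, the iteration either terminates or converges quadratically to the center of an optimal face of positive dimension. Inserting a short deterministic step between Newton steps gives termination in all cases, within $O(n^3\log^4m\,\log(m\chi))$ iterations.

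**Key Words.** Linear programming, Interior method, Barrier function, Newton method, Finite termination.

## 1. Introduction

An interior method pursues a point on the boundary, and is normally expected to arrive only in the limit. Its final stage is therefore judged by the order of convergence. Iri and Imai [4] minimize an affine function $c$ with minimum zero, subject to $a_i(x)\ge0$ $(i=1,\dots,m)$, by applying Newton's method with exact line search to $c(x)^{m+1}/\prod_i a_i(x)$. They proved quadratic convergence in the absence of primal and dual degeneracy [4, Proposition 5.1].

Polynomiality was proved by Iri [3]. Sturm and Zhang [7] gave a bound of $O(mL)$ iterations for input length $L$, and $O(\sqrt mL)$ for a modification. The strongest local result we know is due to Tsuchiya [8], who removed the nondegeneracy assumption. He showed that, unless the method happens to terminate, it converges quadratically to an optimal vertex or to the analytic center of a larger optimal face. Tütüncü [9] obtained quadratic convergence under degeneracy for a primal-dual variant.

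The reason for order two can be read from identity (5.6) of [4]. The active constraints alone would make the function homogeneous about the optimal vertex, and the Newton direction would point at that vertex. The inactive constraints deflect it. We construct a strictly convex function, with the same affine and scaling invariances, for which this deflection is exactly zero near every optimal vertex. Under the assumptions of Section 2 we prove the following.

- If the optimum solution is unique, Newton's method with exact line search terminates there in $O(n\log^2m\,\log\chi)$ iterations (Theorem 5.3). This covers every problem to which Proposition 5.1 of [4] applies.
- In general, an infinite run converges quadratically to the center of an optimal face of positive dimension (Theorem 6.3). Thus the vertex case of Tsuchiya's theorem becomes termination.
- With a short side step after each Newton step, the method always terminates, in $O(n^3\log^4m\,\log(m\chi))$ iterations (Theorem 6.4).

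For rational input $\log\chi=O(L)$. Neither the function nor the algorithms use $\chi$.

There are other ways to obtain exact solutions from interior methods, notably Ye's projection onto a guessed optimal face [12] and the layered least squares step of Vavasis and Ye [11]. Finite Newton methods are also known for piecewise quadratic exterior penalties [6]. The new feature here is that the ordinary Newton step for one fixed convex barrier function lands on the optimum. We claim no improvement in the best running time for linear programming, and no new result about the original function of [4].

The use of an ellipsoid's volume as a barrier goes back to Vaidya [10], and Anstreicher [1] used it for potential reduction. Smoothing the John ellipsoid with a power of order $\log m$, so that $n$ replaces $m$ in the iteration count, is the idea of Lee and Sidford [5], whose path-following method needs only $\tilde O(\sqrt nL)$ iterations. Their weights are all positive. Our smoothing has weights that vanish, and this is what produces termination.

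## 2. Problem

We minimize an affine function $c(x)$ over
$$X=\{x\in\mathbf R^n\mid a_i(x)\ge0\ (i=1,\dots,m)\},$$
where the $a_i$ are affine and $m\ge2$. As in [4], we assume the following.

1. A point $x^{(0)}$ with all $a_i(x^{(0)})>0$ is given.
2. The minimum of $c$ on $X$ is zero.
3. The optimal set $\hat X$ is bounded and differs from $X$.

Then $c>0$ in $\operatorname{Int}X$, the gradients $\nabla a_i$ span $\mathbf R^n$, and the sublevel sets of $c$ in $X$ are compact. We rescale so that $a_i(x^{(0)})=c(x^{(0)})=1$.

For a nonempty face $G$ of $\hat X$, let $K$ be the set of constraints vanishing on $G$, and $N$ its complement. The equations $a_j=0$ $(j\in K)$ define $\operatorname{aff}G$, and $c$ vanishes there. Put $u_G(x)=\max_{j\in K}|a_j(x)|$. Our condition number is any $\chi\ge2$ with the following properties.

- **(C1)** If $x\in X$ and $c(x)\le1$, then $a_i(x)\le\chi$ for all $i$.
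- **(C2)** For each $G$ there is an affine projection $\pi$ of $\mathbf R^n$ onto $\operatorname{aff}G$ such that $|a_i(x)-a_i(\pi x)|\le\chi u_G(x)$ for all $x$ and $i$.
- **(C3)** Let $x\in X$, let $S$ be a set of indices, and suppose that $c(x)$ and all $a_j(x)$ $(j\in S)$ are at most $s\le1/\chi$. Then the face $G=\{x'\in\hat X\mid a_j(x')=0\ (j\in S)\}$ is nonempty, and $u_G(x)\le\chi s$.

Every sufficiently large $\chi$ will do. Property (C1) follows from compactness and (C2) from linear algebra. For (C3), fix $S$. If $G$ is empty, the least possible $s$ is the positive value of a linear program. Otherwise Farkas' lemma bounds each $a_j$ $(j\in K)$ on $X$ by a nonnegative combination of $c$ and the constraints in $S$. If the data and $x^{(0)}$ are rational, of total length $L$, Cramer's rule allows $\log\chi=O(L)$.

Closeness of an interior point to $G$ will be measured by
$$\delta_G(x)=\chi\,u_G(x)\big/\min_{i\in N}a_i(x),$$
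with $\delta_G=0$ if $N$ is empty.

## 3. The Barrier Function and Its Derivatives

Let $q=\max\{4,\lceil\log_2m\rceil\}$, and define
$$g(r)=\max\{2r-1,0\}^q,\qquad \Psi(r)=\tfrac12\int_0^rg(s)\,ds .$$
For a matrix $B$ of rank $n$ with rows $b_i^{\mathrm T}$, $b_i\in\mathbf R^n$, put
$$V(B)=\min_{Q\succ0}\Big\{-\tfrac12\log\det Q+\sum_i\Psi(b_i^{\mathrm T}Qb_i)\Big\}.\tag{3.1}$$
The expression in braces has a positive definite Hessian in $Q$ and compact sublevel sets. Its unique minimizer $Q(B)$ is characterized by
$$Q^{-1}=\sum_ig(r_i)\,b_ib_i^{\mathrm T},\qquad r_i=b_i^{\mathrm T}Qb_i.\tag{3.2}$$
Since $\Psi$ is $C^4$, the implicit function theorem shows that $Q(B)$ and $V(B)$ are $C^3$. A change of variable gives $V(BT)=V(B)+\log|\det T|$ for nonsingular $T$.

For $x\in\operatorname{Int}X$ write $\tilde a_i=\nabla a_i/a_i(x)$ and $\tilde c=\nabla c/c(x)$, and let $\tilde A(x)$ have rows $\tilde a_i^{\mathrm T}$. Our multiplicative barrier function is
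$$F(x)=c(x)^p\,e^{\varphi(x)},\qquad \varphi(x)=V(\tilde A(x)),\qquad p=2n+1.\tag{3.3}$$
We use the notation
$$f=\log F,\qquad \eta=\nabla f,\qquad H=\nabla^2F/F=\nabla^2\varphi-p\,\tilde c\tilde c^{\mathrm T}+\eta\eta^{\mathrm T}.$$
With $Q$ and $r_i$ taken at $B=\tilde A(x)$, define weights, a matrix and a local norm by
$$w_i=r_ig(r_i),\qquad D=\sum_iw_i\tilde a_i\tilde a_i^{\mathrm T},\qquad \|h\|_x^2=h^{\mathrm T}Q^{-1}h .$$
The subscript $x$ is omitted when it is clear. The essential feature of the construction is that $w_i=0$ whenever $r_i\le\frac12$.

**PROPOSITION 3.1.** *We have $r_i\le1$ and $\sum_iw_i=n$. For every $h$,*
$$|\tilde a_i\cdot h|\le\|h\|,\qquad|\tilde c\cdot h|\le\|h\|,\qquad\tfrac12\|h\|^2\le h^{\mathrm T}Dh\le\|h\|^2.$$

**PROOF.** By (3.2), $g(r_i)b_ib_i^{\mathrm T}\preceq Q^{-1}$. Hence $r_ig(r_i)\le1$ and $r_i\le1$, for any $B$. Multiplying (3.2) by $Q$ and taking traces gives $\sum_i w_i=n$. Since $\sqrt{r_i}$ is the dual norm of $\tilde a_i$, the first inequality holds. It shows that $x\pm h\in X$ when $\|h\|\le1$, and the second follows because $c\ge0$ on $X$. The third follows from $g(r_i)/2\le w_i\le g(r_i)$. □

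The next proposition shows that $F$ is an upper envelope of constant multiples of the weighted Iri–Imai functions $c^p/\prod_i a_i^{w_i}$.

**PROPOSITION 3.2.** *For $x,x'\in\operatorname{Int}X$, with the weights taken at $x$,*
$$\varphi(x')\ge\varphi(x)-\sum_iw_i\log\frac{a_i(x')}{a_i(x)}.\tag{3.4}$$
*Consequently*
$$\nabla\varphi=-\sum_iw_i\tilde a_i,\qquad\nabla^2\varphi\succeq D,\qquad(\nabla\varphi\cdot h)^2\le n\,h^{\mathrm T}Dh.\tag{3.5}$$
*Moreover, $\varphi\to\infty$ at every boundary point of $X$.*

**PROOF.** Let $Q'$ and $r_i'$ belong to $x'$, and put $P=Q^{-1/2}Q'Q^{-1/2}$. For $w_i>0$ let $e_i=Q^{1/2}\tilde a_i/\sqrt{r_i}$. These unit vectors satisfy $\sum_i w_ie_ie_i^{\mathrm T}=I$. Since $\Psi(r)$ is a convex function of $\log r$,
$$\Psi(r_i')-\Psi(r_i)\ge\frac{w_i}2\log\frac{r_i'}{r_i}=\frac{w_i}2\log(e_i^{\mathrm T}Pe_i)-w_i\log\frac{a_i(x')}{a_i(x)}.$$
For $w_i=0$ the left-hand side is nonnegative. Jensen's inequality gives
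$$\sum_iw_i\log(e_i^{\mathrm T}Pe_i)\ge\sum_iw_i\,e_i^{\mathrm T}(\log P)e_i=\log\det P.$$
Summation proves (3.4). Equality holds at $x'=x$, which yields the first two assertions of (3.5). The third is the Cauchy–Schwarz inequality.

Finally, $\operatorname{tr}(Q\tilde A^{\mathrm T}\tilde A)=\sum_i r_i\le m$. Therefore
$$\varphi\ge-\tfrac12\log\det Q\ge\tfrac12\log\det(\tilde A^{\mathrm T}\tilde A/m),$$
and the last expression tends to infinity at the boundary. □

**PROPOSITION 3.3.** *If $\|h\|\le1/(20q)$, then*
$$\varphi(x+h)\le\varphi(x)+\nabla\varphi\cdot h+16q\|h\|^2,\qquad f(x+h)\le f(x)+\eta\cdot h+16q\|h\|^2.\tag{3.6}$$
*In particular, $\nabla^2\varphi\preceq32q\,Q^{-1}$.*

**PROOF.** Put $\alpha_i=\tilde a_i\cdot h$ and $k_i(\alpha)=\Psi(R)$, where $R=r_i(1+\alpha)^{-2}$. Using the matrix $Q$ of the point $x$ as a candidate at $x+h$, we get
$$\varphi(x+h)-\varphi(x)\le\sum_i[k_i(\alpha_i)-k_i(0)].$$
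Here $k_i'(0)=-w_i$ and
$$k_i''(\alpha)=[3Rg(R)+2R^2g'(R)]/(1+\alpha)^2.$$

Let $|\alpha|\le1/(20q)$ and $s=\max\{2r_i-1,\frac12\}$. Then $(1+\alpha)^{-2}\le1+2.1|\alpha|\le1.035$ and $2R-1\le s(1+0.42/q)$. It follows that $g(R)\le1.53\,s^q$ and $g'(R)\le4q\cdot1.53\,s^q$. Since $2^{-q}\le1/m$,
$$k_i''(\alpha)\le1.035^3\cdot1.53\,(3+8q)s^q\le16q\,[g(r_i)+1/m].$$
The Taylor remainders thus total at most $8q\sum_i[g(r_i)+1/m]\alpha_i^2\le16q\|h\|^2$. The inequality for $f$ follows from the concavity of $\log c$. □

**PROPOSITION 3.4.** *The function $F$ is strictly convex. For every $h$,*
$$\tfrac14\|h\|^2\le h^{\mathrm T}Hh\le32q\|h\|^2+(\eta\cdot h)^2,\qquad|\eta\cdot h|\le2p\|h\|.\tag{3.7}$$

**PROOF.** Put $\gamma=\eta\cdot h$, $\beta=-\nabla\varphi\cdot h$ and $M=h^{\mathrm T}\nabla^2\varphi\,h$. Then
$$h^{\mathrm T}Hh=M-(\gamma+\beta)^2/p+\gamma^2.$$
The Cauchy–Schwarz inequality gives $(\gamma+\beta)^2\le p\,[\gamma^2+\beta^2/(2n)]$, and (3.5) gives $\beta^2\le nM$. Hence $h^{\mathrm T}Hh\ge M/2\ge\|h\|^2/4$. The upper bounds follow from Propositions 3.1–3.3. □

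**PROPOSITION 3.5.** *For $x\in\operatorname{Int}X$, $\hat x\in\hat X$ and $0<\tau\le1$,*
$$\frac{F(x)}{F(x^{(0)})}\ge\frac{c(x)^p}{(\chi\max\{1,c(x)\})^n},\qquad F(\hat x+\tau(x-\hat x))\le\tau^{n+1}F(x).\tag{3.8}$$

**PROOF.** The point $x_\tau=\hat x+\tau(x-\hat x)$ satisfies $c(x_\tau)=\tau c(x)$ and $a_i(x_\tau)\ge\tau a_i(x)$. Inequality (3.4), based at $x_\tau$, gives the second assertion. Taking $\tau=1/\max\{1,c(x)\}$ and using (C1), we find $a_i(x)\le\chi\max\{1,c(x)\}$. Now (3.4), based at $x^{(0)}$, gives the first. □

## 4. Algorithm

Put $\sigma=(200q)^{-2}$. We use two kinds of step from an interior point $x$.

*Newton step.* Solve $H\xi=-\eta$. If the ray $x+t\xi$ $(t>0)$ meets $\hat X$, return that point and stop. Otherwise move to the minimizer $x^+$ of $F$ on the ray.

This is just an exact line search. If the ray meets $\hat X$, then $F$ tends to its infimum zero there, by (3.8). If it does not, it either leaves $X$ at a point where $c>0$, or stays in $X$ with $c\to\infty$. In both cases $F\to\infty$, so $x^+$ exists.

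*Side step.* Choose the first index $i$ maximizing $\ell_i=(\nabla a_i^{\mathrm T}Q\nabla a_i)^{1/2}$. Put $h=Q\nabla a_i/\ell_i$, and reverse its sign if $\eta\cdot h<0$. Then $\|h\|=1$. Move to
$$x'=x+\rho h,\qquad\rho=\frac{\sigma}{4(1+\eta\cdot h)}.$$

**Algorithm A** starts at $x^{(0)}$ and takes Newton steps only. It is the iteration of [4], applied to (3.3).

**Algorithm B** starts at $x^{(0)}$, and each of its iterations is a Newton step followed by a side step.

## 5. Convergence

We begin with the global rate. The comparison with the direction toward an optimum follows the argument sketched in [4, Proposition 5.2].

**PROPOSITION 5.1.** *A Newton step that does not stop decreases $f$ by at least $\sigma$. A side step increases $f$ by at most $\sigma/2$. Hence, for $0<\varepsilon\le1$, every point produced by either algorithm after the first $O(nq^2\log(\chi/\varepsilon))$ iterations satisfies $c(x)\le\varepsilon$.*

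**PROOF.** Take $\hat x\in\hat X$, and put $h=x-\hat x$ and $\omega_i=a_i(\hat x)/a_i(x)\ge0$. Since $\tilde c\cdot h=1$ and $\tilde a_i\cdot h=1-\omega_i$,
$$\eta\cdot(x-\hat x)=n+1+\sum_iw_i\omega_i.\tag{5.1}$$
By Proposition 3.1,
$$\tfrac12\|h\|^2\le\sum_iw_i(1-\omega_i)^2\le\|h\|\sum_iw_i(1+\omega_i)\le\|h\|\,(\eta\cdot h).$$
Thus $\|h\|\le2\,\eta\cdot h$, and (3.7) gives $h^{\mathrm T}Hh\le129q\,(\eta\cdot h)^2$. Therefore
$$\Delta:=-\eta\cdot\xi=\xi^{\mathrm T}H\xi\ge\frac{(\eta\cdot h)^2}{h^{\mathrm T}Hh}\ge\frac1{129q}.$$
Also $\|\xi\|\le2\sqrt\Delta$ by (3.7), so $-\eta\cdot\xi/\|\xi\|\ge1/(23\sqrt q)$. By (3.6), a step of local length $1/(736q^{3/2})$ along $\xi$ decreases $f$ by at least $1/(33856q^2)>\sigma$. The exact line search does at least as well.

A side step increases $f$ by at most $\rho\,\eta\cdot h+16q\rho^2\le\sigma/4+q\sigma^2<\sigma/2$. Finally, (3.8) gives $c(x)\le\varepsilon$ as soon as $F(x)/F(x^{(0)})\le\chi^{-n}\varepsilon^p$. □

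Near an optimal vertex the Newton direction is exact.

**PROPOSITION 5.2.** *If $v$ is a vertex of $\hat X$ and $\delta_{\{v\}}(x)\le\frac12$, then $\xi=(v-x)/n$. The Newton step from $x$ therefore stops at $v$.*

**PROOF.** The projection in (C2) is the constant map $v$. Applying (C2) at $v+h$, we obtain
$$|\nabla a_i\cdot h|\le\chi\max_{j\in K}|\nabla a_j\cdot h|\le\chi\,u_{\{v\}}(x)\,\|h\|_x.$$
Hence $r_i\le\delta_{\{v\}}(x)^2\le\frac14$ for $i\in N$. By continuity, the weights of these constraints vanish throughout a neighborhood of $x$.

Apply (5.1) with $\hat x=v$. Since $\omega_j=0$ for $j\in K$, we have $\eta(x')\cdot(x'-v)=n+1$ for all $x'$ in that neighborhood. Differentiation gives $\nabla^2f\,(x-v)=-\eta$. Consequently
$$H(x-v)=-\eta+(n+1)\eta=n\eta.\qquad\square$$

**THEOREM 5.3.** *Under the assumptions of Section 2, suppose that the optimum solution $v$ is unique. Then Algorithms A and B both stop at $v$ within $O(n\log^2m\,\log\chi)$ iterations.*

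**PROOF.** For $i\in N$, property (C3) with $x=v$ and $S=\{i\}$ shows that $a_i(v)>1/\chi$. Suppose $c(x)\le1/(4\chi^3)$. Property (C3) with $S=\emptyset$ gives $\chi u_{\{v\}}(x)\le1/(4\chi)$. By (C2), $a_i(x)\ge3/(4\chi)$ for $i\in N$, so $\delta_{\{v\}}(x)\le\frac13$. Now apply Propositions 5.1 and 5.2. □

## 6. Convergence with Several Optimum Solutions

Fix a face $G$ of $\hat X$ of dimension $d\ge1$. Let $\pi$ be its projection from (C2), and $\pi'$ the linear part of $\pi$. Write
$$z=\pi x,\qquad y=x-z,\qquad u=u_G(x),\qquad\delta=\delta_G(x).$$
The functions $c$ and $a_j$ $(j\in K)$ are linear functions of $y$ alone.

Let $\psi$ be the function $\varphi$ constructed, with the same $q$, for the polytope $G$ in $\operatorname{aff}G$ from the constraints in $N$. The assertions of Propositions 3.1–3.3 that do not involve $c$ hold for $\psi$, with $d$ in place of $n$. Thus $\psi$ has a unique minimizer, which we call the *center* of $G$. Denote the local norm of $\psi$ by $\|\cdot\|_z$, and put
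$$\zeta(z)=\nabla^2\psi(z)^{-1}\nabla\psi(z),\qquad\lambda(z)^2=\nabla\psi(z)\cdot\zeta(z).$$
By (3.5), $\lambda^2\le d$.

We shall see that a Newton step moves toward $G$ but *away* from its center. This behavior of the original method underlies Tsuchiya's theorem [8].

In this section $O^*(\delta)$ denotes a quantity bounded by $m^C\delta$ for an absolute constant $C$. Vectors and matrices are measured in the local norm at $x$ unless stated otherwise. The phrase "$\delta$ is small" means $\delta\le m^{-C'}$ for a sufficiently large absolute constant $C'$.

**PROPOSITION 6.1.** *If $\delta$ is small, then $z\in\operatorname{relint}G$, and a positive multiple $\hat\xi$ of the Newton direction satisfies*
$$\hat\xi=-y+\zeta(z)+O^*(\delta).\tag{6.1}$$
*If the step does not stop, then $x^+=x+t\hat\xi$ with*
$$t_0:=\frac{\sigma}{4p}\le t\le1+O^*(\delta),\qquad u_G(x^+)\le(1-t_0/2)\,u.\tag{6.2}$$
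*If also $z^+=\pi x^+\in\operatorname{relint}G$, then $\psi(z^+)\ge\psi(z)-O^*(\delta)$.*

**PROOF.** *A product model.* Replace $a_i$ by $a_i\circ\pi$ for each $i\in N$, and mark the quantities of the resulting problem by a superscript $0$. Its feasible region is the product of a cone in $y$ and the polytope $G$ in $z$. By (C2), $a_i(z)\ge(1-\delta)a_i(x)>0$ for $i\in N$, so $x$ is interior to it.

The block diagonal matrix formed from the minimizers for the two factors satisfies (3.2). It is therefore $Q^0$, and, up to a constant,
$$f^0=f_1(y)+\psi(z),\qquad f_1(sy)=f_1(y)+(p-n+d)\log s.$$
Differentiating the second identity gives $\nabla f_1\cdot y=n+1+d$ and $\nabla^2f_1\,y=-\nabla f_1$. Hence
$$\nabla^2f^0(-y+\zeta)=\eta^0,\qquad\eta^0\cdot(-y+\zeta)=-(\kappa+1),\tag{6.3}$$
where $\kappa=n+d-\lambda^2\in[n,2n]$. It follows that $H^0(-y+\zeta)=-\kappa\eta^0$.

*Comparison with the model.* Choose coordinates in which $Q=I$ at $x$. The rows of $\tilde A$ have norm at most one. Its singular values lie in $[1,\sqrt m]$, by (3.2) and $g(r_i)\le1$. From (C2) we have
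$$|\nabla(a_i-a_i\circ\pi)\cdot h|\le\chi u\|h\|\qquad\text{for all }i\text{ and }h.\tag{6.4}$$
Together with $|a_i(x)-a_i(z)|\le\chi u$, this shows that corresponding rows of $\tilde A$ and $\tilde A^0$ differ by at most $4\delta$. Thus every $B$ on the segment between them has singular values in $[\frac12,2\sqrt m]$.

For such $B$, the relations $Q(B)^{-1}\preceq B^{\mathrm T}B$ and $\operatorname{tr}(Q(B)B^{\mathrm T}B)\le m$ imply
$$(4m)^{-1}I\preceq Q(B)\preceq4mI.$$
At $(Q(B),B)$, the expression minimized in (3.1) has Hessian in $Q$ at least $1/(32m^2)$ in the Frobenius norm. All its partial derivatives of orders one to four are bounded by $m^{O(1)}$, because $r_i\le1$. Implicit differentiation therefore bounds the first three derivatives of $Q(B)$ and $V(B)$ by $m^{O(1)}$.

The rows of $\tilde A(x+h)$ are $\tilde a_i/(1+\tilde a_i\cdot h)$, and likewise for the model. The chain rule and the mean value theorem now give
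$$Q-Q^0=O^*(\delta),\qquad \eta-\eta^0=O^*(\delta),\qquad H-H^0=O^*(\delta).\tag{6.5}$$
By (3.7), $H\succeq I/4$ and $\eta$ has norm at most $2p$. Hence $\xi-\xi^0=O^*(\delta)$, and $\hat\xi=\kappa\xi$ satisfies (6.1).

*The step.* From (6.1),
$$\tilde c\cdot\hat\xi=-1+O^*(\delta),\qquad\tilde a_j\cdot\hat\xi=-1+O^*(\delta)\quad(j\in K).\tag{6.6}$$
Since $c(x^+)>0$, we have $t\le1+O^*(\delta)$. By (6.3) and (6.5), $\eta\cdot\hat\xi\ge-2p$. Convexity and Proposition 5.1 then give
$$e^{-\sigma}\ge F(x^+)/F(x)\ge1-2pt,$$
so $t\ge t_0$. With (6.6), this proves (6.2).

Since $Q^0$ is block diagonal, (6.1) and (6.5) give $\|z^+-z-t\zeta\|_z=O^*(\delta)$. Convexity of $\psi$ and (3.5) yield $\psi(z^+)\ge\psi(z)+t\lambda^2-O^*(\delta)$. □

**PROPOSITION 6.2.** *If $\delta$ is small, the side step $x'=x+\rho h$ satisfies $\pi x'\in\operatorname{relint}G$ and*
$$u_G(x')\le(1+O^*(\delta))\,u,\qquad\psi(\pi x')\ge\psi(z)+\sigma^2/512-O^*(\delta).$$

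**PROOF.** The gradients indexed by $K$ do not span $\mathbf R^n$. By (3.2), some $k\in N$ therefore has $r_k>\frac12$. The chosen index $i$ thus satisfies
$$\ell_i\ge\ell_k=a_k(x)\sqrt{r_k}\ge\min_{j\in N}a_j(x)/\sqrt2.$$
By (6.4), the covectors $\nabla a_i/\ell_i$ and $\nabla(a_i\circ\pi)/\ell_i$ differ by at most $\sqrt2\,\delta$ in the dual norm. The block diagonal matrix $Q^0$ maps the latter to a vector parallel to $G$. Hence (6.5) gives $h=\pi'h+O^*(\delta)$, and so
$$\tilde a_j\cdot h=O^*(\delta)\ \ (j\in K),\qquad\|\pi'h\|_z=1+O^*(\delta),\qquad\nabla\psi\cdot\pi'h=\eta\cdot h+O^*(\delta).$$
The first relation proves the bound on $u_G$. The second shows that $\pi x'\in\operatorname{relint}G$.

Apply (3.4) to $\psi$, and use $-\log(1+s)\ge-s+s^2/4$ for $|s|<1$. With Proposition 3.1, this gives
$$\psi(\pi x')-\psi(z)\ge\rho\,\eta\cdot h+\rho^2/8-O^*(\delta).$$
Recall that $\eta\cdot h\ge0$. If $\eta\cdot h\ge1$, the first term is at least $\sigma/8$. Otherwise $\rho\ge\sigma/8$, and the second is at least $\sigma^2/512$. □

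**THEOREM 6.3.** *Under the assumptions of Section 2, either Algorithm A stops at an optimum solution, or its iterates converge to the center $\bar z$ of a face of $\hat X$ of positive dimension. In the latter case, in the Euclidean norm,*
$$|x^{(\nu+1)}-\bar z|=O(|x^{(\nu)}-\bar z|^2).$$

**PROOF.** Suppose that the run is infinite. Constants in this proof may depend on the problem. By Proposition 5.1 the iterates are bounded, and their accumulation points form a nonempty compact set $\Omega\subset\hat X$. On bounded sets $|h|=O(\|h\|_x)$, because $|\nabla a_i\cdot h|\le a_i(x)\|h\|_x$.

Let $G$ be a face of least dimension that meets $\Omega$. Then $\Omega\cap G$ is a compact subset of $\operatorname{relint}G$, and $\delta\to0$ along any subsequence converging to one of its points. Proposition 5.2 excludes $\dim G=0$.

Let $\bar z$ maximize $\psi$ on $\Omega\cap G$. By (6.1) and (6.2), the successors of a subsequence converging to $\bar z$ accumulate at $\bar z+t\zeta(\bar z)$ for some $t\ge t_0$. This point lies in $\Omega\cap\operatorname{aff}G=\Omega\cap G$, and $\psi$ there is at least $\psi(\bar z)+t\lambda(\bar z)^2$. Hence $\lambda(\bar z)=0$. Thus $\bar z$ is the center of $G$, and $\Omega\cap G=\{\bar z\}$.

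Now consider a step from a point $x$ near $\bar z$. There $\delta$, $u$ and $|y|$ are of the same order. Let $\theta$ be a positive constant multiple of $u$ that bounds the errors in (6.6). Suppose that the step length satisfied $t\le1-8\theta$. Then the derivatives of $-\log c$ and $-\log a_j$ $(j\in K)$ along $\hat\xi$ at $x^+$ would all lie between $\frac7{9(1-t)}$ and $\frac9{7(1-t)}$. By (3.5) and the exactness of the line search,
$$0=\eta(x^+)\cdot\hat\xi\le\frac{-\frac79(2n+1)+\frac97n}{1-t}+n\max_{i\in N}\frac{|\nabla a_i\cdot\hat\xi|}{a_i(x^+)}.$$
The first term is at most $-\frac79$. The second tends to zero as $x\to\bar z$, since $\hat\xi\to0$. This contradiction, with (6.2), shows that $t=1+O(u)$.

Since $\zeta(z)=z-\bar z+o(|z-\bar z|)$, we obtain from (6.1) and (6.6)
$$u_G(x^+)=O(u^2),\qquad|z^+-\bar z|\ge\tfrac32|z-\bar z|-C_1u\tag{6.7}$$
for some constant $C_1$. Choose a ball $U$ about $\bar z$ in which (6.7) holds and $u_G(x^+)\le u/2$.

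Suppose that infinitely many iterates lay outside $U$. Take a subsequence converging to $\bar z$, and for each of its terms take the first later iterate outside $U$. Along these iterates $u_G\to0$, so they would accumulate at a point of $\Omega\cap G$ other than $\bar z$. This is impossible. The sequence therefore stays in $U$ eventually, so $u_G\to0$ and $x^{(\nu)}\to\bar z$.

If $|z-\bar z|>4C_1u$ held at one of these late iterates, (6.7) would preserve this inequality and multiply $|z-\bar z|$ by at least $\frac54$ at every subsequent step. That contradicts convergence. Hence $|x^{(\nu)}-\bar z|$ is of the same order as $u_G(x^{(\nu)})$, and (6.7) gives the quadratic rate. □

The side step prevents the iterates from settling at a center.

**THEOREM 6.4.** *Under the assumptions of Section 2, Algorithm B stops at an optimum solution within $O(n^3\log^4m\,\log(m\chi))$ iterations.*

**PROOF.** Choose $\delta_0=m^{-C}\le\frac12$, with $C$ an absolute constant, so that for $\delta\le\delta_0$ Propositions 6.1 and 6.2 give the following.

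- A Newton step multiplies $u_G$ by at most $1-t_0/2$. It decreases $\psi\circ\pi$, if this remains defined, by at most $\sigma^2/2048$.
- A side step multiplies $u_G$ by at most $1+t_0/2$. It increases $\psi\circ\pi$ by at least $\sigma^2/1024$.

Put $\Lambda=2\chi^2/\delta_0$ and $\tau_d=\Lambda^{-(d+1)}$. After $O(n^2q^2\log\Lambda)$ iterations all points satisfy $c\le\tau_n$, by Proposition 5.1.

We divide the rest of the run into stages, counting the points produced by both kinds of step. A stage belongs to a face $G$, of dimension $d$ say, and begins at a point with $u_G\le\tau_d$. By (C3) with $S=\emptyset$, the first stage can begin with $G=\hat X$, since $\chi\tau_n\le\tau_{n-1}$.

Suppose $d\ge1$. Unless the algorithm stops, the stage ends at the first point, possibly its initial one, where
$$a_i(x)<\Lambda\tau_d/\chi\quad\text{for some }i\in N.\tag{6.8}$$
At any earlier point, $u_G\le2\tau_d$ implies $\delta_G\le2\chi^2/\Lambda=\delta_0$. The two kinds of step alternate, so induction shows that $u_G\le(1+t_0/2)\tau_d\le2\tau_d$ throughout the stage, including its last point.

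At the points before the last, we have for $i\in N$
$$\chi\ge a_i(\pi x)\ge a_i(x)/2\ge\tau_d.$$
By (3.4), the values of $\psi\circ\pi$ at these points differ by at most $d\log(\chi/\tau_d)=O(n^2\log\Lambda)$. Each pair of consecutive steps between them raises the value by at least $\sigma^2/2048$. The stage therefore lasts $O(n^2q^4\log\Lambda)$ iterations.

At its last point, apply (C3) with $S=K\cup\{i\}$ and $s=\Lambda\tau_d/\chi\le1/\chi$, where $i$ is the index in (6.8). We obtain a nonempty proper face $G'$ of $G$ with $u_{G'}\le\Lambda\tau_d\le\tau_{\dim G'}$. The next stage begins there, with $G'$.

After fewer than $n$ such stages, the algorithm has stopped or $G$ is a vertex with $u_G\le\tau_0$. A side step multiplies each $a_j$ by at most $1+\rho<2$, so $u_G\le2\tau_0$ where the next Newton step begins. Inequality (6.8) cannot hold there, since (C3) would then give a nonempty proper face of a point. Thus $\delta_G\le\delta_0\le\frac12$, and the step stops by Proposition 5.2.

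The total is $O(n^3q^4\log\Lambda)$ iterations, and $\log\Lambda=O(\log(m\chi))$. □

## 7. Some Remarks

*7.1. Finite Arithmetic.* Each evaluation of $F$ involves the convex problem (3.1). Exact termination does not require solving that problem exactly, nor does it require an exact line search.

Let $\varepsilon=m^{-C}$ with $C$ a sufficiently large absolute constant, and modify the algorithms as follows.

1. Replace $Q$ by any $\bar Q$ with $(1-\varepsilon)Q\preceq\bar Q\preceq(1+\varepsilon)Q$, and compute $\bar r_i$ and $\bar w_i$ from it.
2. Take $\eta$ and $H$ from $\bar F=c^p/\prod_ia_i^{\bar w_i}$, with the weights held fixed.
3. If the Newton ray misses $\hat X$, move along it by the length $1/(736q^{3/2})$ in the norm given by $\bar Q^{-1}$.

**PROPOSITION 7.1.** *Theorems 5.3 and 6.4 hold for the modified algorithms. Each iteration can be carried out with $m^{O(1)}$ real arithmetic operations and square roots.*

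**PROOF.** First let $\varepsilon=0$. Holding the weights fixed preserves $\eta$ and replaces $\nabla^2\varphi$ by $D$ in $H$. The proof of (3.7) used only $D\preceq\nabla^2\varphi\preceq32qQ^{-1}$, and $D$ itself satisfies these bounds. Proposition 5.1 was proved with the fixed step length above.

In Proposition 6.1 we have $D-D^0=O^*(\delta)$, and the model function with fixed weights has the same splitting and homogeneity. That proposition therefore holds when $\zeta$ is defined by the matrix $D$ of $G$ in place of $\nabla^2\psi$. We still have $0\le\lambda^2\le d$, by (3.5).

For $\varepsilon>0$, the weights, $\eta$, $H$ and $\xi$ change by $O^*(\varepsilon)$. So does $\xi/\|\xi\|$, since $\|\xi\|\ge\Delta/(2p)\ge m^{-O(1)}$. The margins in the two estimates of Proposition 5.1 absorb these errors. In the side step, the selected $\ell_i$ is at least half the largest, and $\eta\cdot h$ is computed to within $O^*(\varepsilon)$. Propositions 6.1 and 6.2 thus hold with $\delta+\varepsilon$ in the error terms, which suffices for Theorem 6.4.

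Under the hypothesis of Proposition 5.2, $\bar r_i\le(1+\varepsilon)/4<\frac12$ for $i\in N$. These weights are still *exactly* zero. Hence $\bar F$ is homogeneous about $v$, of degree $p-\sum_i\bar w_i>1$, and its Newton ray passes through $v$. The proofs of both theorems now apply.

To compute $\bar Q$, change coordinates so that $\tilde A^{\mathrm T}\tilde A=I$. Then $Q\succeq I$. The convex set of matrices $P\succeq I/2$ with all $\tilde a_i^{\mathrm T}P\tilde a_i\le2$ contains the Frobenius ball of radius $\frac12$ about $Q$, and $\operatorname{tr}P\le2m$ on it. On this set the objective of (3.1) is $m^{O(1)}$-Lipschitz and strongly convex with modulus $1/(8m^2)$. The ellipsoid method [2] finds $\bar Q$ in $m^{O(1)}$ operations. □

We have not studied rounding errors or practical efficiency.

*7.2. Invariance.* Rescaling an $a_i$ by a positive constant leaves $\tilde A$ unchanged. Rescaling $c$, or making an affine change of variables, multiplies $F$ by a constant. Algorithm A therefore has both invariances pointed out in [4, Section 6.4]. So does Algorithm B, given the normalization $a_i(x^{(0)})=1$.

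*7.3. The Role of the Side Step.* If a reflection preserves the problem and $x^{(0)}$ but fixes no optimal vertex, invariance keeps Algorithm A away from all optimal vertices. The side step breaks such symmetry, much as a purification procedure pushes a point toward a vertex. We do not know whether Algorithm A alone terminates from almost every starting point when the optimum solution is not unique.
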